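# The Power of One Potential: Simplifying the Convergence Proof of MDCS-MI

Claude

*Autonomous unpublished manuscript*

## Abstract

MDCS-MI is a momentum-based adversarial attack with Monotonically Decreasing Coordinate-wise Step-sizes (MDCS). Tao, Dai, Huang and Tao showed that its averaged iterate converges at rate $O(1/\sqrt T)$ on concave objectives. Their proof follows the analysis of AMSGrad: it uses three lemmas and Young's inequality, and then estimates three sums separately. In this paper, we replace that argument with a single potential, whose increase at each iteration is at least a fixed multiple of the optimality gap. The inequality has no remainder, so the theorem follows without summation by parts and without estimating any series. The proof is self-contained and adds no hypothesis. It also removes an explicit factor of the dimension from the bound.

## 1. Introduction

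An adversarial attack maximizes a loss over a small box around a clean input. MI-FGSM [4] does so by stepping along the sign of a momentum vector, but sign-based methods can fail to converge even on convex problems [6]. Tao et al. [10] read the sign as a coordinate-wise step-size and force that step-size to decrease. Their main result [10, Theorem 3] is an $O(1/\sqrt T)$ rate for the resulting algorithm, MDCS-MI. The algorithm has since served as a base attack in [3], and we know of no other proof of its rate.

The proof in [10] tracks the weighted squared distance to a maximizer. Each iteration leaves three errors, caused by the changing weights, the momentum and the length of the step. Each error is accumulated over time and bounded by its own argument.

None of these errors has to be accumulated. We track how far the squared distance lies *below its largest possible value*. This quantity is nonnegative, so growing weights work in our favor. After a constant is added to it, the growth of the weights also pays for the other two errors, in the iteration where they occur.

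This paper makes the following contributions.

- We prove the theorem of [10], for its whole parameter range, from one telescoping inequality.
- We obtain an explicit bound that is smaller than the one in [10] in every dimension $d\ge2$.
- As a by-product, we show that the rate holds for any momentum schedule bounded away from $1$.

## 2. Related Work

This section fixes the problem and reviews the analyses closest to ours.

Given a clean input $\boldsymbol x\in\mathbb R^d$, a budget $\epsilon>0$ and a differentiable loss $J$, the attack problem is

$$
\max_{\boldsymbol z\in\mathbf Q}J(\boldsymbol z),\qquad \mathbf Q=\{\boldsymbol z:\|\boldsymbol z-\boldsymbol x\|_\infty\le\epsilon\}. \tag{1}
$$

Zinkevich [12] analyzed projected gradient steps of size proportional to $1/\sqrt t$. He expands a squared distance, sums by parts using the diameter of the domain, and bounds $\sum_t1/\sqrt t$. Streeter and McMahan [9] apply this argument to each coordinate of a box, and AdaGrad [5] has a related analysis.

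Reddi et al. [8] include momentum in their analysis of AMSGrad. They split off the momentum term by Young's inequality, which produces a further sum. This is the template used in [10]. Alacaoglu et al. [1] identified that use of Young's inequality as the weak point. Their decomposition of the momentum allows constant and non-increasing momentum parameters for AMSGrad. It again leaves three terms to estimate, one of them by Zinkevich's argument. Other adaptive momentum attacks are analyzed in [7, 11], and the method of [7] has a non-monotone momentum parameter.

Potential functions are a standard way to organize such proofs; see Bansal and Gupta [2]. We take the expansion of the square and the use of monotone steps from [12], and the coordinate-wise treatment of the box from [9]. Subtracting the squared distance from its maximum is a one-step form of Zinkevich's summation by parts. What we add is a potential for MDCS-MI that absorbs all three errors at once.

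## 3. The Proposed Potential

We first recall the algorithm and define the potential. We then state the guarantees.

> **Algorithm 1: MDCS-MI [10].** Start from $\boldsymbol x_1\in\mathbf Q$ (for instance $\boldsymbol x_1=\boldsymbol x$), $\boldsymbol m_1=\boldsymbol 0$ and $d_{0,i}=1$. For $t=1,2,\dots$:
>
> 1. $\boldsymbol u_t=\nabla J(\boldsymbol x_t)/\|\nabla J(\boldsymbol x_t)\|_1$ and $\boldsymbol m_{t+1}=\beta_t\boldsymbol m_t+\boldsymbol u_t$.
> 2. $d_{t,i}=\min\{1/|m_{t+1,i}|,\ d_{t-1,i}\}$ and $\boldsymbol D_t=\mathrm{diag}(\boldsymbol d_t)$.
> 3. $\boldsymbol x_{t+1}=P_{\mathbf Q,\boldsymbol D_t^{-1}}(\boldsymbol x_t+\alpha_t\boldsymbol D_t\boldsymbol m_{t+1})$.

We set $\boldsymbol u_t=\boldsymbol 0$ when the gradient vanishes, and read $1/0$ as $\infty$ in line 2. The projection $P_{\mathbf Q,\boldsymbol D_t^{-1}}(\boldsymbol y)$ minimizes $\sum_i(z_i-y_i)^2/d_{t,i}$ over $\boldsymbol z\in\mathbf Q$. Since $\mathbf Q$ is a box, it clips each $y_i$ to its interval.

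Let $\boldsymbol x^*$ solve (1) and write $\boldsymbol e_t=\boldsymbol x^*-\boldsymbol x_t$. Our potential is $\sqrt t\,S_t$, where

$$
S_t=2c+\sum_{i=1}^d\frac{4\epsilon^2-e_{t+1,i}^2}{d_{t,i}},\qquad t\ge0, \tag{2}
$$

and $c>0$ is a constant chosen in the proof. We work under the two assumptions of [10]. Full proofs are in the Supplementary Material.

**Assumption 1.** For some $M>0$, every $\boldsymbol z\in\mathbf Q$ satisfies $\|\nabla J(\boldsymbol z)\|_1\le M$.

**Assumption 2.** The Euclidean diameter of $\mathbf Q$ is at most $G$, that is, $4\epsilon^2d\le G^2$.

**Theorem 3** ([10, Theorem 3], with a new constant)**.** *Let $J$ be concave on $\mathbf Q$, and let Assumptions 1 and 2 hold. Run Algorithm 1 with $\beta_t=\beta\lambda^{t-1}$ and $\alpha_t=\gamma/\sqrt t$, where $\beta,\lambda\in(0,1)$ and $\gamma>0$. Put $\kappa=\max_{t\ge1}\beta_t\sqrt t<\infty$. Then for every $T\ge1$, the average $\bar{\boldsymbol x}_T=\frac1T\sum_{t=1}^T\boldsymbol x_t$ satisfies*

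$$
J(\boldsymbol x^*)-J(\bar{\boldsymbol x}_T)\le\frac{M}{(1-\beta\lambda)\sqrt T}\left(\frac{G^2}{2\gamma}+\gamma+4\epsilon\kappa\right)=O\!\left(\frac1{\sqrt T}\right). \tag{3}
$$

With one more estimate, the same potential handles momentum that does not decay. This extension is not used in the proof of Theorem 3.

**Theorem 4.** *In the setting of Theorem 3, let $(\beta_t)$ instead be any sequence in $[0,b]$, where $b<1$. Then*

$$
J(\boldsymbol x^*)-J(\bar{\boldsymbol x}_T)\le\frac{M}{(1-b)\sqrt T}\left(\frac{G^2}{2\gamma}+\gamma\,\frac{1+b}{1-b}\right).
$$

Two remarks clarify the scope of these statements.

- We analyze the projection in Algorithm 1, as does the proof in [10]. The clipping formula displayed after that algorithm in [10] has an extra factor $\boldsymbol D_t^{-1/2}$, which is not part of the projection.
- If $\mathbf Q$ is intersected with the valid pixel range, it becomes a box with sides $\ell_i\le2\epsilon$ and $\sum_i\ell_i^2\le G^2$. Both proofs apply with $\ell_i^2$ in place of $4\epsilon^2$ in (2).

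## 4. Comparisons

### 4.1. Comparison of Proof Steps

Table 1 shows what becomes of each part of the original proof. Both proofs expand one square and use concavity in the same way.

*Table 1. The two proofs of Theorem 3. The names $P_1,P_2,P_3$ are those of [10].*

| Task | Proof in [10] | This paper |
|---|---|---|
| Projection | Cited lemma on weighted projections | Clipping to an interval |
| Bounds on $\boldsymbol m_t$ and $\boldsymbol D_t$ | Two lemmas, using $\sum_t\beta_t$ | One induction |
| Changing weights | Summation by parts in $P_1$ | The term has a favorable sign |
| Momentum | Young's inequality, then $\sum_t t\lambda^{t-1}$ in $P_2$ and half of $P_3$ | Absorbed by $c$ |
| Step length | $\sum_t1/\sqrt t$ in $P_3$ | Absorbed by $c$ |
| Final step | Combine three estimates | Telescope one inequality |

### 4.2. Comparison of Constants

With $M_2=1+\beta/(1-\lambda)$, the proof in [10] gives the bound

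$$
M\left(\frac{dM_2G^2}{2\gamma\sqrt T}+\frac{\beta G^2}{2\gamma(1-\lambda)^2\,T}+\frac{2\gamma M_2^2}{\sqrt T}\right). \tag{4}
$$

We have restored a factor $1/T$ in the middle term, which is missing from the last two displays of that proof.

For $d\ge2$, the bound (3) is smaller than (4). Indeed, $1/(1-\beta\lambda)\le M_2$, and $t\beta_t^2\le\beta_1+\dots+\beta_t$ gives $1+\kappa^2\le M_2$. Moreover,

$$
4\epsilon\kappa\le\gamma\kappa^2+\frac{4\epsilon^2}{\gamma}\le\gamma\kappa^2+\frac{G^2}{2\gamma}.
$$

Hence the bound (3) is at most $M(M_2G^2/\gamma+\gamma M_2^2)/\sqrt T$, which is less than (4).

## 5. Conclusion

The $O(1/\sqrt T)$ rate of MDCS-MI follows from one potential inequality without a remainder. The proof also shows what each half of the MDCS rule does. The condition $d_{t,i}\le d_{t-1,i}$ gives the change of weights a favorable sign, and the condition $d_{t,i}|m_{t+1,i}|\le1$ bounds the cost of a step. As in [10], the guarantee concerns the averaged iterate and concave objectives.

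---

# Supplementary Material

## 6. Convergence Analysis of MDCS-MI

*Proof of Theorem 3.* Put $B=1/(1-\beta\lambda)$ and take $c=B(\gamma^2+4\epsilon\gamma\kappa)$ in (2).

Since $\boldsymbol m_1=\boldsymbol 0$ and $\beta_t\le\beta\lambda$ for $t\ge2$, induction gives $\|\boldsymbol m_t\|_1\le\beta\lambda B+1=B$. Hence $1/d_{t,i}=\max\{1,|m_{2,i}|,\dots,|m_{t+1,i}|\}\le B$. The numerators in (2) lie in $[0,4\epsilon^2]$, so

$$
2c\le S_t\le2c+BG^2. \tag{5}
$$

Clipping to an interval that contains $x_i^*$ cannot increase the distance to $x_i^*$, so $|e_{t+1,i}|\le|e_{t,i}-\alpha_td_{t,i}m_{t+1,i}|$. Therefore

$$
\begin{aligned}
S_t-S_{t-1}&\ge\sum_i\frac{e_{t,i}^2-e_{t+1,i}^2}{d_{t,i}}
&&\text{as } d_{t,i}\le d_{t-1,i},\\
&\ge2\alpha_t\langle\boldsymbol m_{t+1},\boldsymbol e_t\rangle-\alpha_t^2B
&&\text{as } d_{t,i}m_{t+1,i}^2\le|m_{t+1,i}|,\\
&\ge2\alpha_t\langle\boldsymbol u_t,\boldsymbol e_t\rangle-\frac ct
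&&\text{as } \beta_t|\langle\boldsymbol m_t,\boldsymbol e_t\rangle|\le\frac{\kappa}{\sqrt t}\cdot B\cdot2\epsilon.
\end{aligned} \tag{6}
$$

Since $\sqrt t-\sqrt{t-1}\ge1/(2\sqrt t)$ and $S_{t-1}\ge2c$, the error term cancels:

$$
\begin{aligned}
\sqrt t\,S_t-\sqrt{t-1}\,S_{t-1}&=\sqrt t\,(S_t-S_{t-1})+(\sqrt t-\sqrt{t-1})\,S_{t-1}\\
&\ge2\gamma\langle\boldsymbol u_t,\boldsymbol e_t\rangle-\frac c{\sqrt t}+\frac c{\sqrt t}=2\gamma\langle\boldsymbol u_t,\boldsymbol e_t\rangle.
\end{aligned} \tag{7}
$$

By optimality of $\boldsymbol x^*$, concavity and Assumption 1,

$$
0\le J(\boldsymbol x^*)-J(\boldsymbol x_t)\le\|\nabla J(\boldsymbol x_t)\|_1\langle\boldsymbol u_t,\boldsymbol e_t\rangle\le M\langle\boldsymbol u_t,\boldsymbol e_t\rangle. \tag{8}
$$

Apply Jensen's inequality and (8), telescope (7), and use (5):

$$
J(\boldsymbol x^*)-J(\bar{\boldsymbol x}_T)\le\frac MT\sum_{t=1}^T\langle\boldsymbol u_t,\boldsymbol e_t\rangle\le\frac{MS_T}{2\gamma\sqrt T}\le\frac{M(2c+BG^2)}{2\gamma\sqrt T}.
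$$

This is (3). ∎

## 7. Additional Momentum Schedules

*Proof of Theorem 4.* Now put $B=1/(1-b)$ and $c=B\gamma^2$. The bound $\|\boldsymbol m_t\|_1\le B$, the inequalities (5) and (8), and the first two lines of (6) hold as before. The error in the second line of (6) equals $c/t$. Thus (7) holds with $\boldsymbol m_{t+1}$ in place of $\boldsymbol u_t$, and

$$
\sum_{t=1}^T\langle\boldsymbol m_{t+1},\boldsymbol e_t\rangle\le B\left(\frac{G^2}{2\gamma}+\gamma\right)\sqrt T. \tag{9}
$$

Let $n_t=\max\{0,-\langle\boldsymbol m_t,\boldsymbol e_t\rangle\}$, so that $n_1=0$. By (8) and the momentum update,

$$
0\le\langle\boldsymbol u_t,\boldsymbol e_t\rangle\le\langle\boldsymbol m_{t+1},\boldsymbol e_t\rangle+b\,n_t. \tag{10}
$$

As in [1], we compare the momentum term at consecutive iterates. Clipping and $d_{t,i}|m_{t+1,i}|\le1$ give $\|\boldsymbol x_{t+1}-\boldsymbol x_t\|_\infty\le\alpha_t$. Together with (10), this yields

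$$
-\langle\boldsymbol m_{t+1},\boldsymbol e_{t+1}\rangle\le-\langle\boldsymbol m_{t+1},\boldsymbol e_t\rangle+\alpha_tB\le b\,n_t+\alpha_tB.
$$

So $n_{t+1}\le b\,n_t+\alpha_tB$. Summing over $t\le T$, with $n_1=0$ and $\sum_{t\le T}\alpha_t\le2\gamma\sqrt T$, gives $\sum_{t\le T}n_t\le2\gamma B^2\sqrt T$. By (9) and (10),

$$
\sum_{t=1}^T\langle\boldsymbol u_t,\boldsymbol e_t\rangle\le B\left(\frac{G^2}{2\gamma}+\gamma(1+2bB)\right)\sqrt T.
$$

Since $1+2bB=(1+b)/(1-b)$, the claim follows from (8) and Jensen's inequality. ∎
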